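# Efficient Quantile Treatment Effect Estimation under Copula Stability: The Exact Smoothness Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

I determine when the quantile treatment effect on the treated (QTT) can be estimated efficiently under distributional parallel trends and copula stability, both conditional on $d$ continuous covariates. Let the propensity score have Hölder smoothness $\alpha$, and let the conditional outcome distributions have smoothness $\beta$. For a smooth copula, I construct an estimator of the QTT process that is root-$n$ Gaussian and attains the semiparametric efficiency bound whenever $\alpha+\beta>d/2$ and $\beta>d/4$. The rate conditions in Miller (2022) call for both exponents to exceed $d/2$. Outcomes may be unbounded, and the covariate density need not be smooth. If either inequality fails, no estimator of the counterfactual distribution is uniformly efficient. The second inequality is needed even when the propensity score is known, so the conditional model does not permit double robustness. Under unconditional copula stability, the first inequality alone gives root-$n$ inference.

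## 1 Introduction

Parallel trends identifies an average effect, but quantile effects also depend on how the change in untreated outcomes is related to their initial level. Callaway and Li (2019) recover this dependence by assuming that its copula is stable over time. Miller (2022) adds a doubly-robust first step to their estimator. His main results give a Gaussian limit for the QTT when the propensity score and a conditional cdf are both estimated uniformly at rate $o_p(n^{-1/4})$.

Three questions remain. First, over Hölder classes those rates require more than $d/2$ derivatives of each function, and it is not known how many are necessary. Second, Miller's efficiency result concerns an intermediate cdf and not the QTT. Third, his copula assumption is conditional on covariates, while his formula uses the unconditional copula. Section 2.3 shows that the two can give different answers.

This paper resolves these questions for smooth copulas. I first derive the efficient influence function of the QTT under the conditional assumption. I then construct an estimator that attains it, uniformly over quantiles, when

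$$\alpha+\beta>d/2\qquad\text{and}\qquad\beta>d/4. \tag{1}$$

For equal exponents this halves the required smoothness. When $\beta\ge d/2$, any $\alpha>0$ is enough. The estimator does not estimate the propensity score.

Next, I show that (1) is exact, including on its boundary. Finally, I return to the unconditional functional that Miller's estimator targets, and obtain a Gaussian limit under $\alpha+\beta>d/2$ alone.

My regularity conditions and Miller's are not nested. I require a smooth copula density, and I measure smoothness in the covariates through likelihood ratios. I do not require outcome densities that are bounded away from zero. That requirement excludes Gaussian panels, which are covered here.

### 1.1 Literature Review

The identification argument is due to Callaway and Li (2019). Callaway, Li, and Oka (2018) study a related two-period model with discrete covariates. Miller (2022) carries the doubly-robust approach of Sant'Anna and Zhao (2020) over to distributions. For changes-in-changes with continuous covariates, Sun and Tchetgen Tchetgen (2025) obtain efficiency under $o(n^{-1/4})$ nuisance rates. Escanciano and Gazzei (2026) give first-order corrections for general functionals of conditional distributions, under conditions on the remainder.

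The condition $\alpha+\beta>d/2$ comes from the theory of average effects; see Robins et al. (2008, 2009) and Liu et al. (2017). Zhang, Liu, and Zhang (2026) extend higher-order estimation to quantile effects under unconfoundedness. In those problems the target, or its estimating equation, is linear in an outcome regression. Here it is a nonlinear function of four conditional cdfs and an unknown conditional copula. To my knowledge, neither the efficiency bound nor the smoothness threshold has been found for this model.

Several tools are borrowed. The threshold $d/4$ is classical for nonlinear integral functionals (Bickel and Ritov 1988; Birgé and Massart 1995), and my lower bound adapts their sign mixtures and those of Robins et al. (2009). Products of approximation errors arise from least squares as in Newey and Robins (2018). The bias correction is the generalized jackknife of Schucany, Gray, and Owen (1971), used for smooth functionals by Koltchinskii (2025). What makes these tools work here is a decomposition of the copula by tail depth, with a different covariate partition at each depth.

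### 1.2 Structure of the Paper

Section 2 covers identification, Section 3 the estimator, and Section 4 the limit theory and lower bounds. Section 5 gives confidence bands, and Section 6 concludes. Appendix A contains four lemmas, and Appendix B proves the results in the text.

## 2 Assumptions and Setting

### 2.1 Setting

An observation is $O=(D,X,Y_{t-2},Y_{t-1},Y_t)$, where $D$ indicates treatment in period $t$. Write $p=P(D=1)$, $p(x)=P(D=1\mid X=x)$, and $w(x)=p(x)/(1-p(x))$. Let $G_1$ and $G_0$ be the cdfs of the potential outcomes $Y_{1t}$ and $Y_{0t}$ given $D=1$. The parameter is

$$QTT(\tau)=G_1^{-1}(\tau)-G_0^{-1}(\tau),$$

where inverses are left-continuous. Put

$$Z_1=\Delta Y_{t-1},\qquad Z_2=Y_{t-2},\qquad Z_3=\Delta Y_t,\qquad Z_4=Y_{t-1}=Z_1+Z_2.$$

Let $D_1=D_2=D_4=D$ and $D_3=1-D$, and let $F_i(\cdot|x)$ be the cdf of $Z_i$ given $X=x$, $D_i=1$. Let $P^1_x$ be the law of $Z=(Z_1,Z_2)$ given $X=x$, $D=1$. Let $P_x^0$ be the law of $Z_3$ given $X=x$, $D=0$. The sample mean is $\mathbb P_n$, and $|\cdot|$ is the maximum norm.

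### 2.2 Identification Assumptions

**Assumption ID.1.** Given $X$ and $D=1$, the pairs $(\Delta Y_{0t},Y_{0t-1})$ and $(\Delta Y_{0t-1},Y_{0t-2})$ have the same copula.

**Assumption ID.2.** $\Delta Y_{0t}$ is independent of $D$ given $X$.

**Assumption ID.3.** Each $F_i(\cdot|x)$ is continuous.

**Assumption ID.4.** The $n$ observations are i.i.d. Outcomes before period $t$ are untreated outcomes, and $Y_t=DY_{1t}+(1-D)Y_{0t}$.

**Assumption ID.5.** $p>0$, and $p(x)<1$ for all $x$.

These are Miller's assumptions, except for ID.3. His version asks for treated outcome densities that are bounded above and away from zero on their supports. It rules out even independence of $Y_{t-2}$ and $\Delta Y_{t-1}$, because a convolution of bounded densities is continuous.

### 2.3 Identification

Let $\Lambda$ be the logistic cdf, and define the logit ranks $S_i=\Lambda^{-1}(F_i(Z_i|X))$. Given $X$ and $D_i=1$, the variable $S_i$ is standard logistic. For fixed $(y,x)$, let

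$$A=\{s\in\mathbb R^2:F_3^{-1}(\Lambda(s_1)|x)+F_4^{-1}(\Lambda(s_2)|x)\le y\}.$$

Then $A=\{s_1\le a_1(s_2)\}=\{s_2\le a_2(s_1)\}$, where, suppressing $x$,

$$a_1(v)=\Lambda^{-1}\big(F_3(y-F_4^{-1}(\Lambda(v)))\big),\qquad a_2(v)=\Lambda^{-1}\big(F_4(y-F_3^{-1}(\Lambda(v)))\big).$$

These functions take values in $[-\infty,\infty]$ and are continuous and nondecreasing in $y$. The following is the conditional form of the Callaway and Li (2019) argument.

**Proposition 1.** Under ID.1–ID.5,

$$G_0(y)=E[T_y(X)\mid D=1],\qquad T_y(x)=P\big((S_1,S_2)\in A\mid X=x,D=1\big). \tag{2}$$

Assumptions ID.1 and ID.2 place no further restriction on the law of $O$.

Theorem 1 of Miller (2022) uses unconditional ranks instead. That formula is valid under unconditional copula stability, but it does not follow from ID.1.

For example, let $X$ and $D$ be fair coins and $U$ uniform on $[0,1]$, all independent. Set $Y_{t-2}=\Delta Y_{t-1}=U+X$, $\Delta Y_{0t}=U+1-X$, and $Y_{1t}=Y_{0t}$. Both conditional copulas are comonotone and the four unconditional margins are uniform, so all five of Miller's assumptions hold. His formula gives the uniform law on $[0,6]$, whereas $Y_{0t}=3U+X+1$ lies in $[1,5]$.

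## 3 Estimation

Fix $\kappa,\varepsilon>0$ and integers $J,N$, to be restricted in Section 4. Put $k=n^\varepsilon$ and $R=\lceil\frac23\log n\rceil$. The estimator has three steps.

**Smoothing and splitting by tail depth.** Let $K$ be a smooth even function supported on $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,N$. Put $K_k(s)=kK(ks)$. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to one on $(-\infty,0]$ and to zero on $[1,\infty)$. Set $\chi_0=0$ and $\chi_j(s)=\chi(|s_1|-j)\chi(|s_2|-j)$ for $j\ge1$.

For $u\in\mathbb R^4$ write $s_i=\Lambda^{-1}(u_i)$, read as $-\infty$ if $u_i\le0$ and as $+\infty$ if $u_i\ge1$. For $1\le j\le R$, define

$$\Psi_j(u)=(\chi_j-\chi_{j-1})(s_1,s_2)\,\frac{K_k(s_4-s_2)}{\Lambda'(s_4)}\int_{-\infty}^{s_3-s_1}K_k,$$

with $\Psi_j=0$ if $s_1$, $s_2$ or $s_4$ is infinite. This function is smooth on $\mathbb R^4$.

Given two treated units with histories $Z'$ and $Z''$, put

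$$(y_1,y_2,y_3,y_4)=(Z_1',\,Z_2',\,y-Z_4'',\,Z_4'').$$

Let $T_{y,j}(x)$ be the mean of $\Psi_j\big((F_i(y_i|x))_{i\le4}\big)$ when $Z',Z''$ are independent draws from $P^1_x$. Lemma 4 shows that $\sum_jT_{y,j}$ approximates $T_y$. The $j$th term concerns ranks with tail probability about $q_j=e^{-j}$.

**Local least squares.** At depth $j$, divide the covariate space $[0,1]^d$ into cubic cells of side

$$h_j=1/\lceil(n^{1-\kappa}q_j)^{1/d}\rceil.$$

Each cell then holds about $n^\kappa$ observations at that depth. In a cell with centre $x_c$, let $\mathbf b(x)$ list the monomials in $(x-x_c)/h_j$ of degree at most $\lceil\beta\rceil-1$. For a probability measure $Q$ on observations in the cell, define

$$\Sigma_i=E_Q[D_i\mathbf b(X)\mathbf b(X)^\top],\qquad L_i(x,x')=\mathbf b(x)^\top\Sigma_i^{-1}\mathbf b(x'),$$

$$F_i^Q(z|x)=E_Q[D_iL_i(x,X)1\{Z_i\le z\}],$$

$$\Phi_j(O,O',O'';Q)=DD'D''\,L_1(X,X')L_1(X,X'')\,\Psi_j\big((F_i^Q(y_i|X))_{i\le4}\big).$$

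Set $\Phi_j=0$ if some $\Sigma_i$ has an eigenvalue below $1/n$. Given $M+3$ observations in the cell, let $U_M$ be the average of $\Phi_j$ over ordered triples of distinct observations, with $Q$ the empirical law of the other $M$.

**Jackknife.** Arrange the $n_{\mathcal C}$ observations of cell $\mathcal C$ on a circle, in sample order, and put $M=\lfloor(n_{\mathcal C}-3)/J\rfloor$. Let $\bar U_l$ be the average of $U_{lM}$ over the $n_{\mathcal C}$ arcs of length $lM+3$. Define

$$\hat\theta_{j,\mathcal C}=\sum_{l=1}^J\lambda_l\bar U_l,\qquad \lambda_l=\prod_{l'\le J,\ l'\ne l}\frac{l}{l-l'},$$

with $\hat\theta_{j,\mathcal C}=0$ if $M<1$. By Lagrange interpolation, $\sum_l\lambda_l=1$ and $\sum_l\lambda_ll^{-\nu}=0$ for $1\le\nu<J$. With $\hat p=\max(\mathbb P_nD,1/n)$, set

$$\hat G_0(y)=\frac1{\hat p}\sum_{j=1}^R\sum_{\mathcal C}\frac{n_{\mathcal C}}n\,\hat\theta_{j,\mathcal C}.$$

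Let $\hat G_0^{-1}(\tau)$ be the smallest point of the grid $\mathcal Y_n=\{i/n:i\in\mathbb Z,\ |i|\le n^2\}$ at which $\hat G_0\ge\tau$, or $n$ if there is none. Finally, $\widehat{QTT}=\hat G_1^{-1}-\hat G_0^{-1}$, where $\hat G_1$ is the empirical cdf of $Y_t$ among the treated.

## 4 Asymptotic Properties

Let $\alpha,\beta>0$. The $C^\beta$ norm bounds all derivatives up to order $\lceil\beta\rceil-1$, together with the Hölder constants of the highest ones at exponent $\beta-\lceil\beta\rceil+1$.

**Assumption S.1.** $X$ has a density on $[0,1]^d$ that is bounded above and away from zero. The function $p(\cdot)$ is bounded away from zero and one, and has bounded $C^\alpha$ norm.

**Assumption S.2.** For $P_x=P_x^1$ and for $P_x=P_x^0$, the ratios $\rho(x,\cdot)=dP_x/dP_{x_0}$ exist. For each $r<\infty$ there are $\delta_r,C_r>0$ such that, for all $x_0$,

$$\int\|\rho(\cdot,z)\|^r_{C^\beta(\{x\in[0,1]^d:\,|x-x_0|\le\delta_r\})}\,dP_{x_0}(z)\le C_r.$$

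**Assumption S.3.** Given $X=x$ and $D=1$, the pair $(S_1,S_2)$ has a smooth density $g_x$. Each derivative $\partial_s^\nu g_x(s)$ is bounded uniformly in $(s,x)$.

Let $\mathcal P$ be the class of laws satisfying ID.1–ID.5 and S.1–S.3 with a given choice of constants.

Assumption S.3 covers copula densities that are uniformly smooth on the closed unit square, and it also allows singularities at the corners. In particular, S.2 and S.3 hold for Gaussian $P_x^1$ and $P_x^0$ with $C^\beta$ means and uniformly nonsingular $C^\beta$ covariances. In that case the norm in S.2 is at most $C(1+|z|^2)^{\lceil\beta\rceil}\exp(C\delta_r^{\beta\wedge1}|z|^2)$. Assumption S.3 holds because the map from logit ranks to normal scores has bounded derivatives of every positive order.

To state the influence function, let $\ell(a,s)=(1\{s\le a\}-\Lambda(a))/\Lambda'(a)$ and

$$I_1(s)=\int g_x(a_1(v),v)\,\ell(a_1(v),s)\,dv,\qquad I_2(s)=\int g_x(v,a_2(v))\,\ell(a_2(v),s)\,dv.$$

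An integrand is zero where its boundary function is infinite. Below, $A$, $I_1$ and $I_2$ are evaluated at $x=X$.

**Theorem 1.** In the model ID.1–ID.5, the efficient influence function of $G_0(y)$ at any $P\in\mathcal P$ is

$$\psi_y=\frac Dp\Big[1_A(S_1,S_2)-G_0(y)-I_1(S_1)-I_2(S_2)+I_2(S_4)\Big]+\frac{1-D}p\,w(X)I_1(S_3).$$

Put $\sigma=\min(\alpha+\beta,2\beta)$, so that (1) says $\sigma>d/2$, and put $B=\lceil\beta\rceil+2$. Choose the tuning constants so that

$$\kappa\le\tfrac16,\qquad B\varepsilon<\min\Big\{\frac\kappa2,\ \frac{\alpha\wedge\beta}{6d},\ (1-\kappa)\Big(\frac\sigma d\wedge1\Big)-\frac12\Big\},\qquad J\ge\frac1\kappa,\qquad N\ge\frac1\varepsilon. \tag{3}$$

Such a choice exists whenever (1) holds.

**Theorem 2.** Under (1) and (3), there is $c>0$ such that

$$\sup_{P\in\mathcal P}P\Big(\max_{y\in\mathcal Y_n}|\hat G_0(y)-G_0(y)-\mathbb P_n\psi_y|>n^{-1/2-c}\Big)\to0.$$

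The main result follows by inversion.

**Theorem 3.** Let $P\in\mathcal P$, let (1) and (3) hold, and let $\mathcal T\subset(0,1)$ be a compact interval. Suppose that $G_0$ and $G_1$ each have a continuous positive density on an open interval containing their $\mathcal T$-quantiles. Then, uniformly in $\tau\in\mathcal T$,

$$\widehat{QTT}(\tau)-QTT(\tau)=\mathbb P_n\left[\frac{\psi_{G_0^{-1}(\tau)}}{G_0'(G_0^{-1}(\tau))}-\frac{D\,(1\{Y_t\le G_1^{-1}(\tau)\}-\tau)}{p\,G_1'(G_1^{-1}(\tau))}\right]+o_p(n^{-1/2}). \tag{4}$$

Hence $\sqrt n(\widehat{QTT}-QTT)$ converges weakly in $\ell^\infty(\mathcal T)$ to a tight centred Gaussian process $\mathbb G$. The estimator is regular and semiparametrically efficient in the model ID.1–ID.5.

Neither inequality in (1) can be weakened.

**Theorem 4.** Fix $\alpha,\beta>0$ and $\tau\in(0,1)$. For a suitable choice of the constants in $\mathcal P$, the following hold.

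(a) For $\theta=QTT(\tau)$ and for $\theta=G_0(0)$, there is $c>0$ with

$$\liminf_n\ \inf_{\hat\theta}\ \sup_{P\in\mathcal P}P\big(|\hat\theta-\theta|\ge c\,n^{-2\sigma/(2\sigma+d)}\big)>0.$$

Thus uniform root-$n$ estimation is impossible if $\alpha+\beta<d/2$ or $\beta<d/4$.

(b) If (1) fails, no estimator satisfies $\hat\theta=G_0(0)+\mathbb P_n\psi_0+o_p(n^{-1/2})$ uniformly over $\mathcal P$.

(c) Suppose it is known that $p(x)\equiv1/2$ and that $X$ is uniform. Then (a) holds with $2\beta$ in place of $\sigma$. If S.2 is also dropped, no estimator is uniformly consistent.

Part (c) is the sense in which double robustness fails under ID.1. A correct propensity score cannot make up for an unrestricted outcome model.

The situation differs when the unconditional copula is stable. In that case define $S_i,g,A,I_1,I_2$ without covariates, from the cdfs $\bar F_i(z)=E[F_i(z|X)\mid D=1]$ and the law of $Z$ given $D=1$. Then $G_0(y)=\int_Ag$, which is Miller's functional. For a function $f$ of $Z_3$, let $\mu_f(x)=\int f\,dP_x^0$ and

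$$\mathcal Lf=\big[D\mu_f(X)+(1-D)w(X)(f-\mu_f(X))\big]/p.$$

**Theorem 5.** Replace ID.1 and S.3 by their unconditional versions. Keep ID.2–ID.5, S.1 and the density condition of Theorem 3, and impose S.2 only on $P_x^0$. If $\alpha+\beta>d/2$, there is an estimator that satisfies (4), and has the corresponding Gaussian limit, with

$$\psi_y=\frac Dp\big[1_A(S_1,S_2)-G_0(y)-I_1(S_1)-I_2(S_2)+I_2(S_4)\big]+\mathcal L[I_1(S_3)].$$

## 5 Subsampling

Subsampling (Politis and Romano 1994) gives confidence bands without further smoothness. Take $\lfloor n/n_b\rfloor$ disjoint blocks of size $n_b=\lfloor\sqrt n\rfloor$, and recompute the estimator on each. Let $\hat c$ be the empirical $(1-a)$-quantile of $\sqrt{n_b}\sup_{\mathcal T}|\widehat{QTT}^{\rm block}-\widehat{QTT}|$.

**Proposition 2.** Under the conditions of Theorem 3 or Theorem 5, suppose that $\mathbb G\not\equiv0$. Then the band $\widehat{QTT}\pm\hat c/\sqrt n$ covers $QTT$ on all of $\mathcal T$ with probability tending to $1-a$.

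## 6 Conclusion

Under conditional copula stability, uniformly efficient estimation of the counterfactual distribution is possible exactly when $\alpha+\beta>d/2$ and $\beta>d/4$. The first condition comes from transferring information from controls to treated units. The second is the cost of conditioning the copula on covariates.

The results are asymptotic. The tuning uses lower bounds on the smoothness, and (3) requires a jackknife of high order near the threshold. I have not studied finite-sample performance, and I do not claim that the rate in Theorem 4(a) is attainable below the threshold.

# Appendices

## A Lemmas for Nuisance Function Estimation

Write $a\lesssim b$ if, **for every** $\eta>0$, $a\le C_\eta n^\eta b$ for all large $n$. The constants may depend on moment and derivative orders. They are uniform in $P\in\mathcal P$, $y$, the depth and the cell.

With this convention, a sum over the $R$ depths costs nothing. Also, if polynomially many variables satisfy $\|\cdot\|_r\lesssim b$ for every $r$, so does their maximum. An event is *negligible* if its probability is $O(n^{-C})$ for every $C$. The statistics below are bounded by a power of $n$, so negligible events do not affect their moment bounds.

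**Lemma 1.** For every $\eta>0$:

(a) $|\partial^\nu g_x(s)|\le C_{\nu,\eta}e^{-(1-\eta)|s|}$.

(b) As functions of $y$, $I_1(s)$ and $I_2(s)$ have supremum and total variation at most $C_\eta e^{\eta|s|}$.

(c) The class $\{\psi_y\}$ is Donsker, its envelope has all moments, and $y\mapsto\psi_y$ is continuous in $L^2(P)$.

*Proof.* (a) The margins of $g_x$ are logistic, so a square of side $\delta\le1$ about $s$ has mass at most $Ce^{-|s|}$. Taylor's theorem and equivalence of norms on polynomials give, for every integer $m>|\nu|$,

$$|\partial^\nu g_x(s)|\le C(\delta^{-2-|\nu|}e^{-|s|}+\delta^{m-|\nu|}).$$

Take $\delta=e^{-|s|/(m+2)}$ and $m$ large.

(b) The function $\ell(a,s)$ equals $1+e^{-a}$ for $a\ge s$ and $-1-e^a$ for $a<s$. Thus $|\ell|+|\partial_a\ell|\le3e^{|a|\wedge|s|}$, apart from a jump of size at most $4e^{|s|}$ at $a=s$. Since $a_1(v)$ is monotone in $y$, the supremum and variation of $I_1(s)$ are at most

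$$C\iint e^{-(1-\eta/2)(|a|\vee|v|)+|a|\wedge|s|}\,da\,dv+C\int e^{-(1-\eta/2)(|s|\vee|v|)+|s|}\,dv.$$

For $\eta<1$ we have $|a|\wedge|s|\le(1-\eta)|a|+\eta|s|$, so this is at most $C_\eta e^{\eta|s|}$. The argument for $I_2$ is the same.

(c) By (b) and the logistic tails, the supremum and variation of $y\mapsto\psi_y(O)$ have all moments. Hence $\psi_y$ is a difference of two right-continuous monotone families with square-integrable envelopes. Such families have nested subgraphs, so they are VC classes and are Donsker. The formula $T_y(x)=\iint_{s_1\le a_1(s_2)}g_x$ shows that $T_y$ is continuous in $y$. Continuity in $L^2$ follows by dominated convergence, because the $S_i$ have no atoms. ∎

The next lemma concerns smooth statistics built from events of probability about $q$.

**Lemma 2.** Let $q\le1$, $1\le k\le n$, $M\le n$, and $\mu=Mq\ge n^c$ for a fixed $c>0$. Write $\omega=(o,o',o'')$. Let $\xi(\omega,\cdot)$ be a vector of fixed dimension with $Q$-mean $\zeta(\omega)$, and let $f\ge0$. Suppose that, uniformly in $\omega$,

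$$|\xi|+f\lesssim q^{-1},\qquad E_Q|\xi(\omega,O)|+E_Qf\lesssim1.$$

Suppose also that $|\Phi|\le n^C$ and that, on a ball of fixed radius about $\zeta(\omega)$,

$$|\partial^\nu\Phi(\omega,\cdot)|\lesssim q\,k^{1+|\nu|}f(o')f(o'')\quad\text{for every }\nu.$$

From $M+3$ independent draws from $Q$, let $U_M$ average $\Phi(\omega,\hat\zeta(\omega))$ over ordered triples of distinct draws, where $\hat\zeta(\omega)$ is the mean of $\xi(\omega,\cdot)$ over the other draws. Let $\theta(Q)=\int\Phi(\omega,\zeta(\omega))\,dQ^3$, and let $\varphi(o)$ be its derivative in the direction $\delta_o-Q$. Then:

(a) There are numbers $c_\nu$, not depending on $M$, with $|EU_M-\theta-\sum_{\nu=1}^{J-1}c_\nu M^{-\nu}|\lesssim qk^{2J+1}\mu^{-J}$.

(b) For every $r$, $\|U_M-\theta-\mathbb P_{M+3}\varphi\|_r\lesssim qk^3/\mu$.

*Proof.* Rosenthal's inequality gives $\|\hat\zeta-\zeta\|_r\lesssim\mu^{-1/2}$ conditionally on $\omega$, and $\|\mathbb P_{M+3}f\|_r\lesssim1$. In particular, the event that some $\hat\zeta$ leaves its ball is negligible.

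(a) Expand $\Phi$ about $\zeta$ to order $2J-1$. The expected remainder is $\lesssim qk^{2J+1}\mu^{-J}$. A moment of order $m$ of $\hat\zeta-\zeta$ is a sum over partitions of $m$ indices into blocks of size at least two. A partition with $m-\nu$ blocks contributes $M^{-\nu}$ times a product of cumulants of $\xi$, and $\nu\ge1$. A cumulant of order $b$ is $\lesssim q^{1-b}$, so this contribution is $\lesssim\mu^{-\nu}$. Collect the terms with $\nu<J$ and put the others in the remainder.

(b) Expand to first order. Off a negligible event, the remainder is bounded by a factor $\lesssim qk^3$ times $(\mathbb P_{M+3}f)^2\max_\omega|\hat\zeta-\zeta|^2$. Its $L^r$ norm is therefore $\lesssim qk^3/\mu$.

What remains is a U-statistic of order four with kernel

$$H(\omega,o''')=\Phi(\omega,\zeta)+\nabla\Phi(\omega,\zeta)^\top(\xi(\omega,o''')-\zeta).$$

Its mean is $\theta$, and its first-order Hoeffding projections sum to $\varphi$. Moreover, $|H|/(qk^2)\lesssim f(o')f(o'')(1+|\xi(\omega,o''')|)$. If all but $i$ arguments of $|H|/(qk^2)$ are integrated out, the result is therefore $\lesssim q^{-i}$. Each Hoeffding component $H_m$ of $H/(qk^2)$, of order $m$, inherits this property.

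For a canonical kernel and $r\ge2$, decoupling and the Rosenthal inequality of Giné, Latała, and Zinn (2000, Section 2) give

$$E\Big|\sum_{\rm distinct}H_m\Big|^r\le C\sum_{I\subseteq\{1,\dots,m\}}M^{|I|+(m-|I|)r/2}\,E_I\big(E_{I^c}H_m^2\big)^{r/2},$$

where $E_I$ integrates the arguments in $I$. We have $|H_m|\lesssim q^{-m}$, $E_{I^c}|H_m|\lesssim q^{-|I|}$ and $E|H_m|\lesssim1$. So the last expectation is $\lesssim q^{-mr/2-|I|(r/2-1)}$. After division by $M^{mr}$, each summand is $\lesssim\mu^{-mr/2}$. The components with $m\ge2$ thus contribute $\lesssim qk^2/\mu$. ∎

For Lemma 3 and Theorem 2, replace $\alpha$ by $\alpha\wedge\beta$, so that $\sigma=\alpha+\beta$. Fix a depth $j$ and write $q=q_j$, $h=h_j$. Then $q\ge n^{-2/3}/e$, $nh^dq\asymp n^\kappa$ and $h\le Cn^{-1/(6d)}$.

**Lemma 3.** Let $Q$ be the law of $O$ given that $X$ lies in a cell of depth $j$. Then $\Phi_j$ satisfies the conditions on $\Phi$ in Lemma 2, and

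$$|\theta-E_Q[DT_{y,j}(X)]|\lesssim qk^Bh^\sigma,\qquad\|\theta+\varphi\|_\infty\lesssim k^2,\qquad\|\theta+\varphi-\varphi_j^*\|_\infty\lesssim k^Bh^\alpha.$$

The function $\varphi_j^*$, defined after (9), does not depend on the partition.

*Proof. Step 1: scales.* Let $\langle u\rangle=\max\{q,\min(u,1-u)\}$. On the support of $\Psi_j$ we have $|s_1|,|s_2|,|s_4|\le j+2$ and $\langle u_1\rangle\wedge\langle u_2\rangle\le eq$. Derivatives in $u_3$ vanish unless $|s_3|\le j+2$. The chain rule gives

$$|\partial^\nu\Psi_j(u)|\le Ck^{1+|\nu|}\,q\Big(\frac1{\langle u_1\rangle}+\frac1{\langle u_2\rangle}\Big)\frac1{\langle u_4\rangle}\prod_{i\le4}\langle u_i\rangle^{-\nu_i}. \tag{5}$$

Take $x_0=x_c$ in S.2, and let $\bar\rho(z)\ge1$ be the $C^\beta$ norm of $\rho(\cdot,z)$ on the cell. Fix treated histories $z',z''$. For $i\le4$, define

$$v_i(x)=F_i(y_i|x),\qquad\pi_i=\langle v_i(x_c)\rangle.$$

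Also let $v_5=\rho(\cdot,z')$, $v_6=\rho(\cdot,z'')$, $\pi_5=\bar\rho(z')$ and $\pi_6=\bar\rho(z'')$.

Let $\mathcal E_i$ be whichever of $\{Z_i\le y_i\}$ and $\{Z_i>y_i\}$ is less likely under $F_i(\cdot|x_c)$. Its probability is at most $\pi_i$. Integrating $\rho-1$ over $\mathcal E_i$ and applying Hölder's inequality gives, for every $r$ and large $n$,

$$\|v_i-v_i(x_c)\|_{C^\beta}\le C_r\pi_i^{1-1/r},\quad\text{and hence}\quad\|v_i-v_i(x_c)\|_{C^\beta}\lesssim\pi_i. \tag{6}$$

The ranks are uniform at $x_c$, so Hölder's inequality also gives

$$\int\bar\rho(z)\,\langle F_i(z_i|x_c)\rangle^{-1}\,dP^1_{x_c}(z)\lesssim1,\qquad i=1,2,4. \tag{7}$$

Let $\Pi_i$ be the least squares projection on $\mathbf b$ under $Q(\cdot\mid D_i=1)$, and put $\Pi_5=\Pi_6=\Pi_1$. By S.1, the $\Sigma_i$ have eigenvalues bounded away from zero, so the $\Pi_i$ are bounded in the supremum norm. Write $\tilde v_i=\Pi_iv_i$. Then $|\tilde v_i-v_i|\lesssim\pi_ih^\beta$ for all six coordinates. For $i\le4$, (6) shows that $v_i$ and $\tilde v_i$ both equal $v_i(x_c)+o(\pi_i)$ throughout the cell.

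*Step 2: the conditions of Lemma 2.* Let $\xi$ list the entries of $D_i\mathbf b\mathbf b^\top$ and of $D_i\mathbf b1_{\mathcal E_i}/\pi_i$, for $i\le4$. Then $|\xi|\le C/q$ and $E_Q|\xi|\le C$.

Least squares reproduces constants. Hence each fitted cdf value, or one minus it, equals $\pi_i\mathbf b(x)^\top\Sigma_i^{-1}$ times a block of the mean of $\xi$. On a small fixed ball about $\zeta$, the fitted value has derivatives $O(\pi_i)$ and lies within $\pi_i/2$ of $v_i(x_c)$. By (5) and (7), the conditions hold with

$$f=D\sum_{i=1,2,4}\langle F_i(Z_i|x_c)\rangle^{-1}.$$

*Step 3: bias.* In the rest of this proof, $\int$ integrates $(z',z'')$ against $P^1_{x_c}\otimes P^1_{x_c}$. Put

$$\Gamma(v)=\Psi_j(v_1,\dots,v_4)v_5v_6,\qquad W=q(\pi_1^{-1}+\pi_2^{-1})\pi_4^{-1}\pi_5\pi_6.$$

Then $T_{y,j}=\int\Gamma(v)$ and $\theta=E_Q[D\int\Gamma(\tilde v)]$, and (7) gives $\int W\lesssim q$. By (5) and (6),

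$$|\partial^\nu\Gamma|\lesssim k^{1+|\nu|}W\prod_i\pi_i^{-\nu_i}\ \text{ between }v\text{ and }\tilde v,\qquad\|\partial_i\Gamma(v(\cdot))\|_{C^\beta}\lesssim k^BW/\pi_i. \tag{8}$$

Let $w_3=w$, let $w_i=1$ otherwise, and let $D_5=D_6=D$. Put $\gamma_i=w_i\,\partial_i\Gamma(v)$. A Taylor expansion gives

$$E_Q[D(\Gamma(\tilde v)-\Gamma(v))]=\sum_{i\le6}E_Q[D_i\gamma_i(\tilde v_i-v_i)]+\mathrm{rem},\qquad|\mathrm{rem}|\lesssim k^3Wh^{2\beta}.$$

By orthogonality, $\gamma_i$ may be replaced by $\gamma_i-\Pi_i\gamma_i$, which is $\lesssim k^Bh^\alpha W/\pi_i$ by (8) and S.1. The right side is therefore $\lesssim k^BWh^{\alpha+\beta}$. Integration proves the first bound.

*Step 4: the linear term.* In the direction $\delta_O-Q$, the derivative of $F_i^Q(y_i|x)$ is $D_iL_i(x,X)(1\{Z_i\le y_i\}-\tilde v_i(X))$. The derivative of the signed measure $m_x=E_Q[DL_1(x,X)\delta_Z]$ is $DL_1(x,X)(\delta_Z-m_X)$.

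Now $\theta$ is the $Q$-mean of $D\iint\Psi_j\,dm_X\,dm_X$. Put $\tilde\gamma_i=\Pi_i[w_i\partial_i\Gamma(\tilde v)]$. The chain rule gives, with all functions evaluated at $x=X$,

$$\begin{aligned}\theta+\varphi={}&D\int\Gamma(\tilde v)+\sum_{i\le4}D_i\int\tilde\gamma_i\,(1\{Z_i\le y_i\}-\tilde v_i)\\&+D\int\big(\tilde\gamma_5|_{z'=Z}-\tilde\gamma_5\tilde v_5\big)+D\int\big(\tilde\gamma_6|_{z''=Z}-\tilde\gamma_6\tilde v_6\big).\end{aligned} \tag{9}$$

Define $\varphi_j^*$ by the right side of (9) with all tildes removed. It does not depend on $x_c$, since $\rho(x,\cdot)\,dP^1_{x_c}=dP_x^1$.

By (8), we have $|\tilde\gamma_i|\lesssim k^2W/\pi_i$, $|\tilde\gamma_i-\gamma_i|\lesssim k^Bh^\alpha W/\pi_i$ and $|\Gamma(\tilde v)-\Gamma(v)|\lesssim k^2h^\beta W$. For $i\le4$, $\int W/\pi_i\lesssim1$ because $\pi_i\ge q$. By (7), the integral of $W/\pi_5$ over $z''$ is $\lesssim1$ uniformly in $z'$. The same holds for $W/\pi_6$ with the roles reversed. Substituting these bounds in (9) proves the remaining claims. ∎

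**Lemma 4.** Let $\phi_y=p\psi_y+DG_0(y)$. Then

$$\Big|\sum_jT_{y,j}-T_y\Big|\le C(k^{-N}+n^{-2/3}),\qquad\Big\|\sum_j\varphi_j^*-\phi_y\Big\|_2\le C(k^{-1/2}+n^{-1/6}).$$

*Proof.* Fix $x$ and write $g=g_x$. Let $\mathbf K=K_k\otimes K_k$, $\Omega=1_A*\mathbf K$ and $\tilde g=(\chi_Rg)*\mathbf K$. The logit rank $s_4$ of $Z_4''$ has density $\Lambda'$, and $s_3=a_1(s_4)$ almost surely. Integrating over $Z''$ first gives

$$\sum_jT_{y,j}=\int\chi_R\Omega g=\int_A\tilde g.$$

The logistic margins give $\int(1-\chi_R)g\le Ce^{-R}$. Lemma 1(a) and the vanishing moments of $K$ give $\|g*\mathbf K-g\|_1\le Ck^{-N}$. This proves the first bound.

Next, sum the terms of $\varphi_j^*$ over $j$, omitting the factors $D$ and $(1-D)w$.

- The leading term and the term $i=5$ give $(\chi_R\Omega)(S_1,S_2)$.
- The terms $i=1,2$ give $\int\partial_i(\chi_R\Omega)(s)\,g(s)\,\ell(s_i,S_i)\,ds$.
- The term $i=3$ gives $\int\tilde g(a_1(v),v)\,\ell(a_1(v),S_3)\,dv$.
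- The terms $i=4,6$ together give $\int\tilde g(v,a_2(v))\,\ell(a_2(v),S_4)\,dv$.

To see the last statement, put $\tilde c(v,s)=\tilde g(v,s)/\Lambda'(s)$. The two terms are

$$\iint_{s\le a_2(v)}\partial_s\tilde c(v,s)\,(1\{S_4\le s\}-\Lambda(s))\,ds\,dv\quad\text{and}\quad\int1\{S_4\le a_2(v)\}\,\tilde c(v,S_4)\,dv-\int_A\tilde g.$$

Integrate the first by parts in $s$. Everything except the boundary term cancels against the second.

It remains to compare these expressions with $\phi_y$ in $L^2$, given $X=x$. Since $A$ is a lower set, $\Omega=1_A$ outside the strip

$$\{s:s-(k^{-1},k^{-1})\in A,\ s+(k^{-1},k^{-1})\notin A\}.$$

The strip meets each line parallel to $(1,1)$ in length $O(1/k)$, so Lemma 1(a) bounds its probability by $C/k$. As $\Omega$ is bounded, $\|\chi_R\Omega-1_A\|_2\le C(k^{-1/2}+e^{-R/2})$.

For logistic $S$ and $|a-a'|\le1$, direct calculation gives

$$\|\ell(a,S)\|_2\le2e^{|a|/2},\qquad\|\ell(a,S)-\ell(a',S)\|_2\le Ce^{|a|/2}|a-a'|^{1/2}.$$

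Apply Lemma 1(a) with $\eta=1/8$, and write $\ell_i(s)=\ell(s_i,S)$. At each $s$, both $\tilde g\,\ell_i$ and $(\chi_Rg\,\ell_i)*\mathbf K$ differ from $g\,\ell_i$ in $L^2$ by at most

$$C\big(k^{-1/2}+1\{|s|\ge R-1\}\big)e^{-3|s|/8}\le C(k^{-1/2}+e^{-R/4})\,e^{-|s|/8}. \tag{10}$$

On the curves $s=(a_1(v),v)$ and $s=(v,a_2(v))$ we have $|s|\ge|v|$. By Minkowski's inequality, the last two listed expressions are thus within $C(k^{-1/2}+e^{-R/4})$ of $I_1(S_3)$ and $I_2(S_4)$.

For $i=1$, the part containing $\partial_1\chi_R$ has norm at most $C\int_{|s|\ge R}e^{-3|s|/8}ds\le Ce^{-R/4}$. Since $\partial_1\Omega(s)=-\int\mathbf K((a_1(v),v)-s)\,dv$, the other part is

$$-\int\big((\chi_Rg\,\ell_1)*\mathbf K\big)(a_1(v),v)\,dv.$$

By (10), this approximates $-I_1(S_1)$ with the same error. The case $i=2$ is symmetric. Finally, $e^{-R/4}\le n^{-1/6}$. ∎

## B Proofs of Theorems and Propositions in Main Text

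**Proof of Proposition 1.** Given $X=x$ and $D=1$, the pair $(\Delta Y_{0t},Y_{t-1})$ has margins $F_3,F_4$ by ID.2, and the copula of $(Z_1,Z_2)$ by ID.1. It therefore has the law of $(F_3^{-1}(\Lambda(S_1)),F_4^{-1}(\Lambda(S_2)))$, which gives (2).

Conversely, take any observed law satisfying ID.3 and ID.5. For a treated unit, draw $U$ from the conditional copula of $(Z_1,Z_2)$ given that its second coordinate equals $F_4(Z_4|X)$. Setting $\Delta Y_{0t}=F_3^{-1}(U|X)$ makes ID.1 and ID.2 hold. ∎

**Proof of Theorem 1.** Let $dP_\epsilon=(1+\epsilon b)\,dP$, with $b$ bounded and of mean zero. By Proposition 1 these paths lie in the model, and their scores are dense in the mean-zero subspace of $L^2(P)$. It suffices to show that the derivative of (2) is $E[b\psi_y]$.

Fix $x$, and let the expectations in the next display be conditional on $X=x$, $D_i=1$. Under $P_\epsilon$, the function $\Lambda^{-1}\circ F_i$ is composed with the increasing homeomorphism

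$$m_i(a)=a+\log\frac{1+\epsilon E[b\mid S_i\le a]}{1+\epsilon E[b\mid S_i>a]}=a+\epsilon b_i(a)+O(\epsilon^2),\qquad b_i(a)=E[b\,\ell(a,S_i)].$$

The $b_i$ are bounded and Lipschitz, and the remainder is uniform. In the original rank coordinates, $A$ becomes

$$A_\epsilon=\{s:(n_1(s_1),n_2(s_2))\in A\},\qquad n_1=m_3^{-1}\circ m_1,\quad n_2=m_4^{-1}\circ m_2.$$

Pass from $A$ to $A_\epsilon=\{s_2\le n_2^{-1}(a_2(n_1(s_1)))\}$ through the intermediate set

$$\{s_1\le n_1^{-1}(a_1(s_2))\}=\{s_2\le a_2(n_1(s_1))\}.$$

Each step moves a boundary by $O(\epsilon)$. Also $a_2(n_1(v))\to a_2(v)$ outside a countable set. Lemma 1(a) and dominated convergence show that $\epsilon^{-1}(\int_{A_\epsilon}g_x-\int_Ag_x)$ tends to

$$\int g_x(a_1(v),v)\,(b_3-b_1)(a_1(v))\,dv+\int g_x(v,a_2(v))\,(b_4-b_2)(a_2(v))\,dv.$$

The change in the conditional law of $(S_1,S_2)$ adds $E[b(1_A-T_y(x))\mid X=x,D=1]$.

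All difference quotients are bounded uniformly in $x$, so they may be averaged over the treated covariate law. The change in that law adds $E[b(T_y(X)-G_0(y))\mid D=1]$. The total is $E[b\psi_y]$.

The same argument applies when $y$ varies with $\epsilon$ and converges. Hence the differentiability is uniform over compact sets of $y$. ∎

**Proof of Theorem 2.** Fix $y$ and $r\ge4$. Fix a depth $j$ and condition on the cell labels at that depth. Off a negligible event, every $n_{\mathcal C}\asymp nh^d$, so Lemma 2 applies to each arc with $\mu\asymp n^\kappa$.

Each observation occurs equally often in the arcs. The weights $\lambda_l$ preserve the linear term and cancel the powers of $1/M$ in Lemma 2(a). Thus $\hat\theta_{j,\mathcal C}$ equals the cell average of $\theta+\varphi$ plus a remainder $r_{\mathcal C}$ with

$$|Er_{\mathcal C}|\lesssim k^{2J+1}n^{-\kappa J},\qquad\|r_{\mathcal C}\|_r\lesssim qk^3n^{-\kappa}.$$

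The remainders are conditionally independent, and $\sum_{\mathcal C}(n_{\mathcal C}/n)^2\le Ch^d\le Cn^{\kappa-1}/q$. The Marcinkiewicz–Zygmund inequality gives

$$\Big\|\sum_{\mathcal C}\frac{n_{\mathcal C}}nr_{\mathcal C}\Big\|_r\lesssim k^{2J+1}n^{-\kappa J}+k^3n^{-1/2-\kappa/2}. \tag{11}$$

Let $\tilde\phi_y$ be the sum over depths of the functions equal to $\theta+\varphi$ on each cell. Then (11) also bounds $\|\hat p\hat G_0(y)-\mathbb P_n\tilde\phi_y\|_r$.

Put $\Delta=\tilde\phi_y-\phi_y$. Note that $E\phi_y=pG_0(y)$ and $qh^\sigma\le n^{-(1-\kappa)(\sigma/d\wedge1)}$. Lemmas 1, 3 and 4 give

$$|E\Delta|\lesssim k^Bn^{-(1-\kappa)(\sigma/d\wedge1)}+k^{-N}+n^{-2/3},$$

$$\|\Delta\|_2\lesssim k^Bn^{-\alpha/(6d)}+k^{-1/2}+n^{-1/6},\qquad\|\Delta\|_r\lesssim k^2.$$

By Rosenthal's inequality,

$$\|\mathbb P_n\Delta-E\Delta\|_r\le C\big(n^{-1/2}\|\Delta\|_2+n^{-3/4}\|\Delta\|_r\big).$$

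By (3), the bound (11), the mean $|E\Delta|$ and this last bound are all $\lesssim n^{-1/2-2c}$, for some $c\in(0,1/4)$ that does not depend on $r$. Therefore

$$\|\hat p\hat G_0(y)-\mathbb P_n\phi_y\|_r\lesssim n^{-1/2-2c}.$$

Off a negligible event, $\hat p\ge p/2$ and $\mathbb P_n\phi_y=p\,\mathbb P_n\psi_y+\hat pG_0(y)$. Since $\|(p/\hat p-1)\mathbb P_n\psi_y\|_r\lesssim1/n$, we obtain

$$\|\hat G_0(y)-G_0(y)-\mathbb P_n\psi_y\|_r\lesssim n^{-1/2-2c}.$$

The same bound holds for the maximum over $\mathcal Y_n$, and Markov's inequality completes the proof. ∎

**Proof of Theorem 3.** By Theorem 2 and Lemma 1(c), $\hat G_0$ is uniformly consistent on the grid. Hence $\hat y_\tau=\hat G_0^{-1}(\tau)$ tends in probability to $y_\tau=G_0^{-1}(\tau)$, uniformly on $\mathcal T$. With probability tending to one,

$$\hat G_0(\hat y_\tau-1/n)<\tau\le\hat G_0(\hat y_\tau).$$

Apply Theorem 2 at both points, and use the asymptotic equicontinuity given by Lemma 1(c). This yields $G_0(\hat y_\tau)-\tau=-\mathbb P_n\psi_{y_\tau}+o_p(n^{-1/2})$, uniformly in $\tau$. The mean value theorem and the usual expansion of $\hat G_1^{-1}$ give (4). Lemma 1(c) then gives weak convergence.

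By the locally uniform differentiability in the proof of Theorem 1, the function in brackets in (4) is the canonical gradient of $QTT(\tau)$. An estimator that is asymptotically linear in the canonical gradient is regular and efficient (van der Vaart 1998, Lemma 25.23). Tightness extends this to the process. ∎

**Proof of Theorem 4.** *Construction.* For treated units, let $Z$ be independent of $X$, with standard normal margins and copula density $1+\frac12(1-2u)(1-2v)$. Let their $Y_t$ be an independent standard normal. For controls, fix a law for the earlier outcomes, independent of $(X,Z_3)$, and let

$$F_3(z|x)=F(z)+\vartheta(x)V(z).$$

Here $F$ is a normal cdf, located so that $G_0(0)=\tau$ when $\vartheta=0$. The function $V\ge0$ is smooth, nonzero, and compactly supported in $\{z:F_4(-z)>1/2\}$.

The conditional cdf of the copula is $u+u(1-u)(\frac12-v)$. Therefore

$$T_y(x)=t_0(y)+\vartheta(x)t_1(y)+\vartheta(x)^2t_2(y),$$

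where the $t_i$ are Lipschitz and $t_0$ is strictly increasing. Positivity of the copula density gives $t_1(0)>0$, and

$$t_2(0)=\int V(-z)^2\big(F_4(z)-\tfrac12\big)\,dF_4(z)>0.$$

Let $H$ be smooth and compactly supported in $(0,1)^d$, with $\int H=\int H^3=0$ and $\int H^2=1$. Divide the cube into cells of side $h=1/\lceil n^{2/(2\sigma+d)}\rceil$ with lower corners $x_\nu$. For signs $e_\nu$, put $H_e(x)=\sum_\nu e_\nu H((x-x_\nu)/h)$.

For a small $c_0>0$, let $\delta_0=c_0h^\beta$. Let $\delta_1=c_0h^\alpha$ if $\alpha<\beta$, and $\delta_1=0$ otherwise. Give $(X,D)$ the density $(1+\delta_1H_e)/2$ on $D=1$ and $1/2$ on $D=0$. The null family has $\vartheta=0$, and the alternative family has $\vartheta=\delta_0H_e$. Both lie in a fixed class $\mathcal P$.

For every sign vector, $G_0=t_0$ under the null, and $G_0=t_0+\delta_0\delta_1t_1+\delta_0^2t_2$ under the alternative. The two values of $G_0(0)$ differ by at least $ch^\sigma$. The cdfs are uniformly Lipschitz, so the two values of $QTT(\tau)$ also differ by at least a constant times $h^\sigma$.

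*Part (a).* Draw the signs independently and uniformly. The treatment indicators and the treated observations have the same law under both mixtures, so condition on them. Their likelihood factors over cells, and the signs remain independent, with posterior means $\mu_\nu$.

The quantity $E\mu_\nu^2$ is bounded by the squared Hellinger distance $\int(\sqrt{dP_+}-\sqrt{dP_-})^2$ between sample laws that differ only in $e_\nu$, under the null. Hence $E\mu_\nu^2\le Cn\delta_1^2h^d$.

Let $n_0$ be the number of controls, and put $u=n_0\delta_0^2h^d\int(V'/F')^2dF$. Take independent sign vectors $e,e'$ from the posterior. The conditional chi-square divergence satisfies

$$1+\chi^2\le E\exp\Big(u\sum_\nu e_\nu e'_\nu\Big)=\prod_\nu(\cosh u+\mu_\nu^2\sinh u)\le\exp\Big(\frac{u^2}{2h^d}+u\sum_\nu\mu_\nu^2\Big).$$

The last exponent has expectation at most $Cn^2h^d\delta_0^2(\delta_0^2+\delta_1^2)\le Cc_0^4$. Since $\min\{1,(\exp(x)-1)^{1/2}\}\le C\sqrt x$, the total variation distance between the mixtures is below $1/2$ for small $c_0$. Le Cam's testing bound gives (a).

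*Part (b).* Let $\psi^\circ$ be $\psi_0$ at $\delta_0=\delta_1=0$. It does not depend on $X$. The joint law of $D$ and the outcomes is the same throughout both families, so $\psi^\circ$ has mean zero under each member.

Under each member, $\psi_0$ depends on $x$ only through $(w(x),\vartheta(x))$, which tends uniformly to $(1,0)$. Dominated convergence, with the envelope from Lemma 1, gives $\|\psi_0-\psi^\circ\|_{L^2(P)}\to0$ uniformly over the two families.

If an estimator as in (b) existed, $\hat\theta-\mathbb P_n\psi^\circ$ would therefore estimate $G_0(0)$ with error $o_p(n^{-1/2})$ uniformly over these families. This contradicts the proof of (a), because $n^{-2\sigma/(2\sigma+d)}\ge n^{-1/2}$ when $\sigma\le d/2$.

*Part (c).* For the first claim, use the construction with $\delta_1=0$ and $\sigma=2\beta$. For the second, keep $\delta_0$ small and fixed, and take $h^d=o(n^{-2})$. The mixtures then merge while the parameter values stay apart. ∎

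**Proof of Theorem 5.** *The first step.* Fix $z$. Apply the jackknife of Section 3 on a single partition with $nh^d\asymp n^\kappa$, using polynomials of degree $\lceil\alpha\vee\beta\rceil-1$ and the kernel $DF_3^Q(z|X)$. Choose $\kappa>0$ with $(1-\kappa)(\alpha+\beta)>d/2$, and $J\ge1/\kappa$.

Lemma 2 applies with $q=k=f=1$. Writing $v=F_3(z|\cdot)$, we have

$$\theta+\varphi=D\,\Pi_3v+(1-D)(\Pi_3w)(1\{Z_3\le z\}-\Pi_3v),$$

$$\theta-E_Q[Dv]=E_Q[(1-D)(w-\Pi_3w)(\Pi_3v-v)]=O(h^{\alpha+\beta}).$$

Removing the projections changes $\theta+\varphi$ by $O(h^{\alpha\wedge\beta})$. Sum over cells and divide by $\hat p$, as in the proof of Theorem 2. The result is an estimator $\hat F_3$ such that, for some $c>0$ and all $r$,

$$\sup_z\big\|\hat F_3(z)-\bar F_3(z)-\mathbb P_n\mathcal L[1\{Z_3\le z\}-\bar F_3(z)]\big\|_r\lesssim n^{-1/2-c}. \tag{12}$$

The linear term is the influence function in Miller's Theorem 2.

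*The second step.* Take $\varepsilon<\min(c/2,1/8)$ and $N\ge1/\varepsilon$. For each ordered triple $(O,O',O'')$, use the other observations to compute $\hat p$, $\hat F_3$ and the treated empirical cdfs $\hat F_1,\hat F_2,\hat F_4$. Let $\hat G_0(y)$ be the average over triples of

$$D'D''\hat p^{-2}\sum_j\Psi_j\big((\hat F_i(y_i))_{i\le4}\big).$$

At depth $j$ put $\pi_i=\langle\bar F_i(y_i)\rangle$, and define $\mathcal E_i$ and $f$ as in Lemma 3, using the $\bar F_i$. Off a negligible event, $\langle\hat F_i(y_i)\rangle\asymp\pi_i$ for $i\ne3$. Then (5) gives $|\partial_3\Psi_j|\le Ck^2f(O')f(O'')$ for treated $O',O''$, whatever the third argument.

Bound (12) holds conditionally on each triple, and hence for the maximum over triples. Replacing $\hat F_3$ by its linear approximation therefore costs $\lesssim k^2n^{-1/2-c}$ in $L^r$.

After this replacement, Lemma 2 applies with $Q=P$ and $M=n-3$. The vector $\xi$ lists $D$, the variables $D1_{\mathcal E_i}/\pi_i$ for $i\ne3$, and $\mathcal L[1\{Z_3\le y_3\}-\bar F_3(y_3)]/\pi_3$. The remainder in Lemma 2(b) is $\lesssim k^3/n$.

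Summed over $j$, the mean is $\int_A\tilde g$. The linear term consists of the expressions listed in the proof of Lemma 4, without covariates. The treated expressions are centred and multiplied by $D/p$, and $\mathcal L$ is applied to the expression for $i=3$.

By S.1, $\mathcal L$ is bounded from $L^r(\bar F_3)$ to $L^r(P)$. So the bounds of Lemma 4 and the conclusions of Lemma 1(c) carry over. Rosenthal's inequality gives the expansion of Theorem 2 for the new $\psi_y$, and the inversion argument of Theorem 3 completes the proof. ∎

**Proof of Proposition 2.** Since $\sqrt{n_b}\sup_{\mathcal T}|\widehat{QTT}-QTT|=o_p(1)$, the block statistics may be centred at $QTT$. They are then i.i.d., their number diverges, and their common law converges to that of $\sup_{\mathcal T}|\mathbb G|$. The norm of a nonzero tight centred Gaussian process has a continuous cdf that is strictly increasing on $[0,\infty)$. Hence $\hat c$ converges in probability to its $(1-a)$-quantile, which gives the stated coverage. ∎
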